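# The $N^{-1/4}$ barrier for spectral priors in the inverse source problem, and the bandwidth needed to break it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a source in the unit ball of $\mathbb R^n$, $n\ge2$, from far-field data at the frequencies $(0,\mathbf k)$, in white noise of level $N^{-1/2}$. For $n=3$, Kow and Wang obtained a nearly parametric contraction rate with $\mathbf k(N)\simeq\log N/\log\log N$. Their priors and smoothness classes are built from the singular basis, which changes with $\mathbf k$. We ask what such priors can achieve when the source is held fixed. Let $\mathbf k(N)$ increase to infinity, subject to a doubling condition and a bound on its jumps, and allow any mixture of priors with independent symmetric unimodal coefficients in the singular basis. If $\sum_N1/(N\mathbf k(N))$ diverges, then the posterior does not contract at a rate $N^{-\alpha}$, $\alpha>1/4$, around any nonzero source, and the exponent $1/4$ is sharp. If the series converges, the best exponent over nonzero sources is $1/2$ in odd dimensions and at least $3/8$ in even dimensions. For $\mathbf k(N)=(\log N)^{a+o(1)}$ with $0\le a<1$, we find the best exponent of every nonzero source.

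## 1. Introduction

Let $n\ge2$, and let $f\in L^2(B_1)$ be extended by zero. For a wave number $\kappa>0$, consider the outgoing solution of $-(\Delta+\kappa^2)u=f$ in $\mathbb R^n$. In the normalization of [KW25], its far-field pattern is $\hat f(\kappa\omega)$, $\omega\in\mathcal S^{n-1}$, where $\hat f(\xi)=\int e^{-\mathbf i\xi\cdot y}f(y)\,dy$. Put $d\nu=|\xi|^{1-n}d\xi=d\kappa\,d\omega$. Measuring at all frequencies below a bandwidth $k\ge1$ amounts to applying
$$G_k:L^2(B_1)\to L^2(\mathbb R^n,\nu),\qquad G_kf=\chi_{B_k}\hat f .$$
This is an injective Hilbert–Schmidt operator. We denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$ and its singular basis by $\{\varphi_j\}$, and write $f_j=\langle f,\varphi_j\rangle$. All of these depend on $k$. The observation is
$$Y=G_kf+N^{-1/2}W,\tag{1.1}$$
with $W$ a Gaussian white noise.

On Sobolev classes, the gain in stability from a larger bandwidth has been studied extensively, see [BLT10, CIL16] and, for related problems, [IN21, KSZ24, QXZZ26]. Kow and Wang [KW25] gave a Bayesian version of this phenomenon for $n=3$. They use sieve and Gaussian priors in the basis $\{\varphi_j\}$, and ground truths in
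$$H^s_{\exp}(k)=\Big\{f:\sum_jj^{2s}\exp\big(6j^{1/2}\log j\big)|f_j|^2<\infty\Big\},\qquad s\ge0.$$
Their Corollary 3.4 gives the rate $N^{-1/2}$, up to logarithms, for a bandwidth $\mathbf k(N)\simeq\log N/\log\log N$. It is offered as a guide to how much should be measured at a given noise level.

The dependence of the basis on $k$ is noted in [KW25, Remark 2.6]. It matters here, because widening the band in an experiment does not change the source. We therefore fix the source $f_0$ and ask for the best exponent $\alpha(f_0)$ in a contraction rate $N^{-\alpha}$. The optimization runs over a large class of priors tied to the singular basis, which we call spectral priors. For bandwidths satisfying Assumption 1 below, and for odd $n$, the answer is
$$\sup_{f_0\ne0}\alpha(f_0)=\begin{cases}1/4&\text{if }\ \sum_N\dfrac1{N\mathbf k(N)}=\infty,\\[2mm] 1/2&\text{if }\ \sum_N\dfrac1{N\mathbf k(N)}<\infty.\end{cases}\tag{1.2}$$
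For even $n$ the first line is unchanged, while in the second we only prove that the value lies in $[3/8,1/2]$.

Thus the bandwidth $\log N\log\log N$ is too small to pass $N^{-1/4}$, whereas $\log N(\log\log N)^{1+\epsilon}$ gives a nearly parametric rate in $\mathbb R^3$ on a dense set of sources. In the divergent case, other weights in place of those of $H^s_{\exp}$ cannot help. If the resulting classes share a nonzero element, then no estimator has a uniform rate $N^{-\alpha}$ with $\alpha>1/4$. We also show that the posterior of [KW25, Corollary 3.4] has no polynomial rate at any fixed nonzero source. That corollary must therefore be read with a source that changes with $N$, and nothing here conflicts with that reading.

For a single operator, priors in the singular basis were analyzed in [KvdVvZ11, Ray13, ASZ14], and lower bounds for Gaussian priors appear in [Cas08]. Converse results of regularization theory [Neu97, HW17] show that a fast rate forces fast decay of the singular expansion. Our Proposition 5.1 is a Bayesian statement of this kind. The closest work we know on expansions with a variable bandwidth is [BK17], which gives upper bounds for prolate spheroidal expansions. The main new ingredient here is an obstruction to such bounds, Theorem 2.1, obtained by comparing the expansions of one function at different bandwidths.

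Section 2 states the results on singular expansions, and Section 3 their Bayesian consequences. Section 4 proves the former. Section 5 gives a general lower bound for spectral priors, and Section 6 completes the proofs.

**Notations.** We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for $L^2(B_1)$, and $\|\cdot\|_\nu$, $\langle\cdot,\cdot\rangle_\nu$ for $L^2(\nu)$. Constants $C$, and those implied by $\lesssim$ and $\simeq$, may depend on $n$, the source, the sequence $\mathbf k$ and fixed parameters. We let $Q_{k,t}$ be the orthogonal projection onto the closed span of $\{\varphi_j:\sigma_j\le t\}$.

## 2. Singular expansions of a fixed source

Suppose that $f=G_1^*g$ with $g$ supported in $B_1$. Such sources are dense. They satisfy $f=G_k^*g$ for every $k\ge1$, and so
$$\|Q_{k,t}f\|\le t\|g\|_\nu\qquad\text{for all }k\ge1,\ t>0.\tag{2.1}$$
This is the analogue of a classical bound for band-limited functions [BK17, Lemma 3]. The question is whether $t$ can be replaced by $t^p$ with $p>1$.

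### 2.1. Growing bandwidth

**Assumption 1.** The sequence $\mathbf k:\mathbb N\to[1,\infty)$ is unbounded and eventually nondecreasing, and
$$\mathbf k(N^2)\lesssim\mathbf k(N),\qquad \frac{\mathbf k(N+1)}{\mathbf k(N)}=1+O\big((\log\log N)^{-2}\big).$$

This implies $\mathbf k(N)\le(\log N)^{C}$ for large $N$. It holds for $(\log N)^a(\log\log N)^{a'}$ with $a>0$, and for the integer part of this sequence. The decisive condition is
$$\sum_N\frac1{N\mathbf k(N)}=\infty.\tag{2.2}$$

**Theorem 2.1.** *Let $n\ge2$ and let $\mathbf k$ satisfy Assumption 1.*

(a) *Suppose that (2.2) holds. If $f\in L^2(B_1)$ satisfies $\|Q_{\mathbf k(N),N^{-b}}f\|\lesssim N^{-c}$ for some $c>b>0$, then $f=0$.*

(b) *Suppose that (2.2) fails. Then there is a dense set $\mathcal D$ of real sources such that, for $f\in\mathcal D$ and $k=\mathbf k(N)$,*
$$\begin{aligned}\|Q_{k,t}f\|&\lesssim N^{-1}&&\text{if $n$ is odd and }t=k^{(1-n)/2},\\ \|Q_{k,t}f\|&\lesssim t^3+N^{-1}&&\text{if $n$ is even and }0<t\le1.\end{aligned}$$

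### 2.2. Fixed bandwidth

At one bandwidth, any finite combination of the $\varphi_j$ improves on (2.1). The same source cannot do so at a second bandwidth.

**Theorem 2.2.** *Let $n\ge2$ and $0\ne f\in L^2(B_1)$. There is at most one $k\ge1$ for which $\|Q_{k,t}f\|=O(t^p)$ as $t\to0$ with some $p>1$. In particular, for $n=3$,*
$$H^s_{\exp}(k)\cap H^{s'}_{\exp}(k')=\{0\}\qquad\text{whenever }k\ne k'.$$

## 3. Contraction rates at a fixed source

Since $G_k^*G_k$ has a real kernel, we choose the $\varphi_j$ real. We work with real sources; complex ones are treated by regarding real and imaginary parts as separate coordinates. As in [KW25, Section 3], we interpret (1.1) as the sequence model $Y_j=\sigma_jf_j+N^{-1/2}W_j$ with independent standard normal $W_j$. Its law is $\mathbb P_f$. A prior $\Pi$ has the posterior
$$d\Pi_N(f|Y)\ \propto\ \exp\Big(N\sum_j\sigma_jf_jY_j-\frac N2\|G_kf\|_\nu^2\Big)\,d\Pi(f),$$
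whenever the right side has finite mass. From now on the bandwidth at level $N$ is $\mathbf k(N)$.

A real random variable is *symmetric unimodal* if its law is a mixture of $\delta_0$ and uniform laws on intervals $[-x,x]$. A *spectral prior* is a probability measure on $L^2(B_1)$ that is a mixture of laws of series $\sum_jX_j\varphi_j$ with independent symmetric unimodal $X_j$.

This class contains the priors of [KW25, Theorems 3.2 and 3.3]. It also contains all centered diagonal Gaussian, Laplace and Student priors, with arbitrary random scales and truncations.

We say that the posteriors *contract at rate* $N^{-\alpha}$ around $f_0$ if $\Pi_N(\|f-f_0\|>N^{-\alpha}|Y)\to0$ in $\mathbb P_{f_0}$-probability. Let $\alpha(f_0)$ be the supremum of the $\alpha>0$ for which this holds for some sequence of spectral priors, with $\sup\emptyset=0$. The priors may depend on $N$ and on $f_0$. Some restriction on them is needed, since $\delta_{f_0}$ is a prior.

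### 3.1. Lower bounds

**Theorem 3.1.** *Let $n\ge2$, and let $\mathbf k$ satisfy Assumption 1 and (2.2). Let $f_0\ne0$ and $\alpha>1/4$. Then the following hold as $N\to\infty$ along some infinite set of integers.*

(a) *On events whose $\mathbb P_{f_0}$-probability tends to one,*
$$\sup_{\Pi\ \mathrm{spectral}}\Pi_N\big(\|f-f_0\|\le N^{-\alpha}\,\big|\,Y\big)=o(1).$$

(b) *With $\mathcal B_N=\{f:|f_j|\le|f_{0,j}|\text{ for all }j\}$ and the infimum taken over all estimators,*
$$\inf_{\tilde f}\ \sup_{f\in\mathcal B_N}\mathbb P_f\big(\|\tilde f-f\|>N^{-\alpha}\big)\ge\tfrac12-o(1).$$

*In particular $\alpha(f_0)\le1/4$. For constant sequences $\mathbf k\equiv k$, the bound $\alpha(f_0)\le1/4$ holds for all but at most one $k\ge1$.*

Part (a) also covers spectral priors selected from the data. Part (b) applies to every centered weighted $\ell^2$ ball in the singular basis that contains $f_0$, since such a ball contains $\mathcal B_N$.

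In [KW25, (3.14)] the bandwidth is $k_N^{1/2}+2$. Here $k_N$ is the least integer with $k_N^{-s}\exp(-3k_N^{1/2}\log k_N)\le C((\log N)^3/N)^{1/2}$, where we have fixed the constant implicit in their definition. Thus $\mathbf k(N)\simeq\log N/\log\log N$, and $k_{N+1}-k_N\in\{0,1\}$ for large $N$. The next corollary therefore covers the bandwidth and the prior of [KW25, Corollary 3.4].

**Corollary 3.2.** *Let $n=3$, and let $\mathbf k(N)\simeq\log N/\log\log N$ satisfy Assumption 1. Suppose that under the prior the $f_j$ are independent $\mathcal N(0,v_j)$, with $v_j\lesssim e^{-\sqrt j}$ uniformly in $N$. Then there are no $f_0\ne0$ and $\alpha>0$ such that the posterior contracts around $f_0$ at rate $N^{-\alpha}$.*

### 3.2. Attainable rates

Write $\mathcal R_N(f_0)=\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi_N(f|Y)$. Let $\Pi^t$ be the law of $\sum_{\sigma_j>t}X_j\varphi_j$ with independent standard normal $X_j$.

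**Theorem 3.3.** *Let $n\ge2$ and let $\mathbf k$ satisfy Assumption 1.*

(a) *If $f_0$ is in the range of $G_1^*$, then the prior $\mathcal N(0,G_{\mathbf k}^*G_{\mathbf k})$ gives $\mathcal R_N(f_0)\lesssim N^{-1/2}(\mathbf k+\log N)^n$.*

(b) *Suppose that (2.2) fails and $f_0\in\mathcal D$. For odd $n$, the prior $\Pi^t$ with $t=\mathbf k^{(1-n)/2}$ gives $\mathcal R_N(f_0)\lesssim\mathbf k^{2n-1}/N$. For even $n$, the choice $t=N^{-1/8}$ gives $\mathcal R_N(f_0)\lesssim N^{-3/4}(\mathbf k+\log N)^n$.*

(c) *Every $f_0\ne0$ has $\alpha(f_0)\le1/2$.*

By Markov's inequality, Theorems 3.1 and 3.3 give (1.2) and its version for even $n$. For smaller bandwidths we can treat each source separately.

**Theorem 3.4.** *Let $n\ge2$, and let $\mathbf k(N)=(\log N)^{a+o(1)}$, $0\le a<1$, satisfy Assumption 1. For $f_0\ne0$, let $\rho$ be the order of its entire extension to $\mathbb C^n$, with $\rho=\infty$ if there is no such extension. Then*
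$$\alpha(f_0)=\frac1{2+2\max\{1,(1-a)\rho\}}.$$

For $1<\rho<\infty$, the exponent increases with $a$ until $a=1-1/\rho$, where it saturates at $1/4$.

## 4. Proofs of theorems in Section 2

For $g\in L^2(\nu)$ supported in $\overline B_k$, define the entire function
$$\mathcal Eg(z)=\int e^{\mathbf iz\cdot\xi}g(\xi)\,d\nu(\xi).$$
Its restriction to $B_1$ is $G_k^*g$. Let $P$ be its Taylor polynomial of degree $m-1$ at the origin. Since $\nu(B_k)\simeq k$,
$$|\mathcal Eg(z)|\lesssim k^{1/2}e^{k|\operatorname{Im}z|}\|g\|_\nu,\qquad \sup_{B_1}|\mathcal Eg-P|\lesssim\frac{k^{m+1/2}}{m!}\|g\|_\nu.\tag{4.1}$$

We first record two standard estimates. In the second, it is important that $\theta$ can be arbitrarily small.

**Lemma 4.1.** (i) *The moduli of the coefficients of a polynomial $P$ of degree at most $m$ have sum at most $C^{m+1}\|P\|$.*

(ii) *For each $\theta\in(0,1)$ there is $d>0$ such that every entire function $E$ on $\mathbb C^n$ satisfies*
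$$|E(w)|\le C_\theta\|E\|^{1-\theta}\Big(\sup_{|z|\le4}|E(z)|\Big)^\theta\qquad\text{if }\operatorname{dist}(w,B_1)\le d.$$

*Proof.* Every point of $\overline B_1$ lies in a congruent copy, contained in $\overline B_1$, of one fixed parallelepiped. Expand $P$ there in products of Legendre polynomials. The $j$th Legendre polynomial is bounded at $z$ by $\max_\pm|z\pm\sqrt{z^2-1}|^j$. Hence
$$|P(w)|\le C(m+1)^ne^{Cm\sqrt d}\|P\|\qquad\text{if }\operatorname{dist}(w,B_1)\le d\le1.$$
With $d=1$, Cauchy's inequalities give (i).

For (ii), normalize the supremum to be one. We may assume $2^{-m}\le\|E\|<2^{1-m}$ for some $m\ge1$. The Taylor polynomial $P$ of degree $m$ satisfies $|E-P|\le2^{-m}$ for $|w|\le2$, so $\|P\|\lesssim\|E\|$. For small $d$ we obtain $|E(w)|\lesssim2^{\theta m}\|E\|\lesssim\|E\|^{1-\theta}$. ∎

Now let $k(L)\ge1$ be a nondecreasing function of a large real parameter $L$, and suppose that for some $p>0$
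$$\|Q_{k(L),e^{-L}}f\|\lesssim e^{-pL}.\tag{4.2}$$
Using the singular system of $G_{k(L)}$, set
$$h_L=\sum_{\sigma_j>e^{-L}}\sigma_j^{-2}f_j\varphi_j,\qquad g_L=G_{k(L)}h_L,\qquad F_L=\mathcal Eg_L.$$
On $B_1$ we have $F_L=f-Q_{k(L),e^{-L}}f$. Therefore
$$\|F_L-f\|\lesssim e^{-pL},\qquad\|h_L\|\le e^L\|g_L\|_\nu.\tag{4.3}$$
The next lemma connects different bandwidths.

**Lemma 4.2.** *For $L\le L'$ and integers $M\ge0$,*
$$\big\langle\xi_1^{2M}(g_{L'}-g_L),g_{L'}\big\rangle_\nu=(-1)^M\big\langle\partial_1^{2M}(F_{L'}-F_L),h_{L'}\big\rangle.\tag{4.4}$$
*Moreover, $\|g_L\|_\nu\lesssim1$ if $p>1$, and $\|g_L\|_\nu\lesssim e^{(1-p)L}$ if $p<1$.*

*Proof.* Both $g_L$ and $g_{L'}$ are supported in $\overline B_{k(L')}$, and $g_{L'}=G_{k(L')}h_{L'}$. Taking the adjoint gives (4.4). For $M=0$ and $L'\le L+1$, (4.3) and (4.4) give
$$\|g_{L'}\|_\nu^2\le\|g_L\|_\nu\|g_{L'}\|_\nu+Ce^{(1-p)L}\|g_{L'}\|_\nu.$$
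Thus $\|g_{L'}\|_\nu\le\|g_L\|_\nu+Ce^{(1-p)L}$, and we sum over unit steps. ∎

*Proof of Theorem 2.1(a).* Fix $\eta\in(0,1)$ with $p:=1+5\eta\le c/b$, and put $k(L)=\mathbf k(\lfloor e^{L/b}\rfloor)$. Then (4.2) holds, so $\|g_L\|_\nu\lesssim1$ and $\|h_L\|\lesssim e^L$.

Let $K(L)=L+k(L)$. By Assumption 1, there is $A\ge1$ such that
$$k(L')\lesssim(L'/L)^Ak(L)\qquad\text{for large }L\le L',\tag{4.5}$$
and the same holds for $K$. The jump of the step function $\log k$ at $L$ is $O((\log L)^{-2})$.

Condition (2.2) says that $\int^\infty dL/k(L)=\infty$. By Cauchy condensation, the numbers $x_j=2^j/k(2^j)$ have infinite sum. Hence so do the numbers $x_j/(1+x_j)=2^j/K(2^j)$, which gives
$$\sum_M1/K(M)=\infty.\tag{4.6}$$

**Step 1: derivatives of differences.** We claim that for large $L$, for $L\le L'\le2L$, and for every multi-index $\gamma$,
$$\sup_{B_1}|\partial^\gamma(F_{L'}-F_L)|\le\Big(\frac{C|\gamma|K(L)}L\Big)^{|\gamma|}e^{-(1+4\eta)L},\tag{4.7}$$
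where $0^0=1$. Fix $x\in B_1$, and put
$$R=L/K(L),\qquad E(w)=(F_{L'}-F_L)\big((1-R)x+Rw\big).$$
Since $Rk(L')\lesssim L$, (4.1) gives $|E(w)|\le e^{C_1L}$ for $|w|\le4$. By (4.3),
$$\|E\|\lesssim R^{-n/2}e^{-pL}=e^{-pL+o(L)}.$$
Apply Lemma 4.1(ii) with $\theta(p+C_1)<\eta$. It gives $|E(w)|\le e^{-(1+4\eta)L}$ for $|w-x|\le d$, and Cauchy's inequalities yield (4.7).

**Step 2: the case $\limsup k(L)/L>0$.** We use the Hilbert space inequality $\|v'\|^2-\|v\|^2\le2\operatorname{Re}\langle v'-v,v'\rangle$. For large integers $l\ge M$, (4.4) and (4.7) give
$$\|\xi_1^Mg_{l+1}\|_\nu^2\le\|\xi_1^Mg_l\|_\nu^2+\Big(\frac{CMK(l)}l\Big)^{2M}e^{-4\eta l}.$$
Here $K(l)\lesssim(l/M)^AK(M)$ and $(l/M)^{2AM}\le C^Me^{\eta l}$. Sum from $l=M$, where $\|\xi_1^Mg_M\|_\nu\lesssim k(M)^M$. The same argument applies to each coordinate, so
$$\big\||\xi|^Mg_l\big\|_\nu\le(CK(M))^M\qquad\text{for all large integers }l\ge M.\tag{4.8}$$

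Choose $c_0>0$ and integers $l\to\infty$ with $k(l)\ge c_0l$, along which $g_l$ converges weakly in $L^2(\nu)$. The limit $g$ also satisfies (4.8). Define, with respect to Lebesgue measure,
$$u(x)=\int e^{\mathbf ix\cdot\xi}g(\xi)\,d\xi.$$
Since $(1+|\xi|)^{-1}\in L^2(\nu)$, the function $u$ is smooth, and for large $M$
$$|\partial_1^Mu|\lesssim\big\|(1+|\xi|)|\xi|^{M+n-1}g\big\|_\nu\le(CK(M))^M.\tag{4.9}$$
The last inequality uses $K(M+n)\lesssim K(M)\lesssim M^A$.

Next we show that $u$ has compact support. Let $\psi\in C_c^\infty(\{|x|>1+3/c_0\})$ and $\tau=2/(c_0k(l))$. For $|\xi|\ge k(l)$ we have $e^{-\tau|\xi|^2}\le e^{-2l}$. Since $g_l=\chi_{B_{k(l)}}\hat h_l$, it follows that
$$\int g_l\,e^{-\tau|\xi|^2}\,\overline{\hat\psi}\,d\xi=(2\pi)^n\int(e^{\tau\Delta}h_l)\,\overline\psi\,dx+O(e^{-l}).$$
We have $\tau\to0$ and $l\le2/(c_0^2\tau)$. The heat kernel therefore bounds the integral on the right by
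$$Ce^l\tau^{-n/2}\exp\Big(-\frac9{4c_0^2\tau}\Big)\to0.$$
The left side tends to $\int u\overline\psi\,dx$, because $|\xi|^{n-1}e^{-\tau|\xi|^2}\hat\psi$ converges strongly in $L^2(\nu)$. Hence $u$ vanishes for $|x|>1+3/c_0$.

By the Denjoy–Carleman theorem [Hör90, Theorem 1.3.8], a function $v\in C_c^\infty(\mathbb R)$ vanishes if $|v^{(M)}|\le(CK(M))^M$ for large $M$, with $K$ nondecreasing and $\sum1/K(M)=\infty$. By (4.6) and (4.9), this applies to $u$ on each line parallel to the first axis. Thus $u=0$ and $g=0$. Finally, for every $v\in L^2(B_1)$ we have $\hat v\in L^2(\nu)$, and
$$\langle f,v\rangle=\lim\langle F_l,v\rangle=\lim\langle g_l,\hat v\rangle_\nu=0.$$

**Step 3: the case $k(L)=o(L)$, choice of bandwidths.** Let $\delta_j$ be the increment of $\log k$ over $[(1+\eta)^j,(1+\eta)^{j+1}]$. These numbers are bounded and have infinite sum. Write
$$L=(1+\eta)^j,\qquad k=k(L),\qquad\lambda=\log(L/k)\to\infty.$$
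Along a subsequence,
$$\delta_j\ge j^{-3/2}\qquad\text{and}\qquad|\log\delta_j|=o(\lambda).$$
This is clear if $\delta_j\not\to0$. If $\delta_j\to0$, then $\log k=o(j)$ and so $\lambda\simeq j$. In that case the first inequality, which holds infinitely often, implies the second. We work along this subsequence.

Fix an integer $r>(1+3\eta)/\eta$. The jumps of $\log k(\cdot)$ in the interval are $O(j^{-2})=o(\delta_j)$. We can therefore choose $L=L_1<\dots<L_r\le(1+\eta)L$ such that consecutive values of $\log k(L_i)$ differ by at least $\delta_j/(2r)$. Put
$$k_i=k(L_i),\qquad z_i=(k/k_i)^2\in[C^{-1},1].$$
The points $0,z_1,\dots,z_r$ have mutual distances at least $3\epsilon$, where $\epsilon\le1/3$ and $\log(1/\epsilon)=o(\lambda)$. Finally, set
$$m=\Big\lceil\frac{(1+2\eta)L}{2\lambda}\Big\rceil,\qquad D=\Big\lceil\frac{(1+3\eta)L}{2\lambda}\Big\rceil.$$
For large $L$ we have
$$r(D-m)>D,\qquad (C\lambda/\epsilon)^{D}=e^{o(L)}\quad\text{for every fixed }C\ge1.\tag{4.10}$$

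**Step 4: a polynomial with too many approximate zeros.** Fix $x\in B_1$. All estimates below are uniform in $x$. For integers $0\le s\le D$, let
$$\mu_{i,s}=k^{-2s}(-\Delta)^sF_{L_i}(x)=\int_0^{k_i}(\kappa/k)^{2s}\Phi_i(\kappa)\,d\kappa,$$
where
$$\Phi_i(\kappa)=\int_{\mathcal S^{n-1}}\int_{B_1}e^{\mathbf i\kappa\omega\cdot(x-y)}h_{L_i}(y)\,dy\,d\omega.$$
Since $K(L)\le2L$ and $D=o(L)$, (4.7) gives
$$|\mu_{i,s}-\mu_{1,s}|\le(Cs/k)^{2s}e^{-(1+4\eta)L}\le e^{2D\lambda-(1+4\eta)L}=e^{-\eta L+o(L)}.\tag{4.11}$$

The function $\Phi_i$ is even, and $|\Phi_i^{(2m)}|\lesssim4^me^{(1+\eta)L}$ on $\mathbb R$. On $[0,k_i]$ it therefore differs from an even polynomial of degree at most $2m-2$ by at most
$$Ce^{(1+\eta)L}\frac{(2k_i)^{2m}}{(2m)!}\le e^{(1+\eta)L}(C\lambda e^{-\lambda})^{2m}=e^{-\eta L+o(L)}.$$
Integrate this polynomial and use (4.11). For each $i$ we get numbers $\gamma_{i,q}$, independent of $s$, such that
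$$\mu_{1,s}=z_i^{-s}\sum_{q=0}^{m-1}\frac{\gamma_{i,q}}{2s+2q+1}+O\big(e^{-\eta L+o(L)}\big),\qquad0\le s\le D.\tag{4.12}$$

We now use the classical correspondence (apolarity) between exponential polynomials and multiple zeros. Define
$$\varpi(s)=\prod_{q=0}^{m-1}\Big(1+\frac{2s}{2q+1}\Big),\qquad J(z)=\sum_{s=0}^D\binom Ds\varpi(s)\mu_{1,s}(-z)^s.$$
Then $J(0)=F_L(x)$ and $\varpi(s)\le\binom{2s+m}m\le8^D$. Multiplication by $\varpi(s)$ turns the sum in (4.12) into a polynomial $R_i(s)$ of degree less than $m$. Thus, for each $i$,
$$J(z)=R_i(z\partial_z)(1-z/z_i)^D+e_i(z),\qquad\sup_{|z|\le2}|e_i(z)|\le e^{-\eta L+o(L)}.$$
The first term vanishes at $z_i$ to order at least $D-m$.

Let $V(z)=\prod_{i=1}^r(z-z_i)^{D-m}$. By (4.10), $J(z)/(zV(z))=O(|z|^{-2})$ at infinity, so its residues sum to zero. This gives
$$\frac{J(0)}{V(0)}=-\sum_{i=1}^r\frac1{2\pi\mathbf i}\oint_{|z-z_i|=\epsilon}\frac{e_i(z)}{zV(z)}\,dz.$$
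Since $|V(0)|\le1$, another use of (4.10) yields
$$|F_L(x)|\le r\,\epsilon^{-r(D-m)}e^{-\eta L+o(L)}=e^{-\eta L+o(L)}.$$
Together with (4.3), this shows that $f=0$. ∎

*Proof of Theorem 2.1(b).* We use the infinite convolutions of [Hör90, Section 1.3]. The numbers $\ell_j=e\sqrt n/\mathbf k(\lfloor e^j\rfloor)$ are summable. Convolve a real $v\in C_c^\infty(B_1)$ with the uniform probability measures on all the cubes $[-\ell_j,\ell_j]^n$, $j>j_0$. For large $j_0$ the result $u$ lies in $C_c^\infty(B_1)$, and $u\to v$ as $j_0\to\infty$. So these functions form a dense set $\mathcal D_0$.

The Fourier transform of the $j$th factor is bounded by $\min\{1,\sqrt n/(\ell_j|\xi|)\}$. With $k=\mathbf k(N)$, it follows that
$$|\hat u(\xi)|\le\Big(\frac k{e|\xi|}\Big)^S|\hat v(\xi)|\qquad\text{for integers }0\le S\le\log N-j_0.\tag{4.13}$$
For large $N$, take the largest such $S$ of the form $M(n-1)$ with $M$ an integer. Then $e^{-S}\lesssim N^{-1}$.

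Suppose that $n$ is odd. Then $u_i=(-\Delta)^{i(n-1)/2}u$ belongs to $C_c^\infty(B_1)$. Fourier inversion gives, on $B_1$,
$$u_i=(2\pi)^{-n}G_k^*G_ku_{i+1}+w_i,\qquad\hat w_i=\chi_{\{|\xi|\ge k\}}\hat u_i.$$
Let $t=k^{(1-n)/2}$ and $q_i=t^{2i}\|Q_{k,t}u_i\|$. By (4.13),
$$q_i\le\tfrac12q_{i+1}+e^{-S}\|v\|\quad(0\le i<M),\qquad q_M\le e^{-S}\|v\|.$$
Hence $q_0\le2e^{-S}\|v\|$, and we take $\mathcal D=\mathcal D_0$.

Suppose that $n$ is even. Let $T$ be the bounded positive operator on $L^2(B_1)$ with $\langle Tu,u\rangle=\|\hat u\|_\nu^2$. It is injective and preserves real functions, so $\mathcal D=T\mathcal D_0$ is dense. By (4.13), with errors measured in $L^2(B_1)$,
$$Tu=G_k^*G_ku+O(N^{-1}),\qquad u=(2\pi)^{-n}G_k^*\big(|\xi|^{n-1}\hat u\big)+O(N^{-1}).$$
Therefore $\|Q_{k,t}Tu\|\lesssim t^2\|Q_{k,t}u\|+N^{-1}\lesssim t^3+N^{-1}$. ∎

*Proof of Theorem 2.2.* Here constants may depend on $k$. Suppose that (4.2) holds with $k(L)\equiv k$ and $p>1$. Then $\|g_{l+1}-g_l\|_\nu\lesssim e^{(1-p)l}$. So $g_l$ converges to some $g$ with $\mathcal Eg=f$ on $B_1$.

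The entire function $E(w)=(\hat h_{l+1}-\hat h_l)(kw)$ satisfies $\|E\|\lesssim e^{(1-p)l}$ and $\sup_{|w|\le4}|E|\lesssim e^l$. By Lemma 4.1(ii) with small $\theta$, the functions $\hat h_l$ converge uniformly in a complex neighborhood of $\overline B_k$. Thus $g$ is real analytic in $B_k$. It is nonzero, so its support is exactly $\overline B_k$. But $f$ determines its entire extension $\mathcal Eg$, hence the measure $g\,d\nu$, and hence $k$.

For the last assertion we need a lower bound on $\sigma_j$. Let $g=\chi_{B_k}\sum_{|\gamma|\le m}c_\gamma\xi^\gamma$ with $m\ge1$. By Lemma 4.1 with $\theta=1/2$, (4.1) and Cauchy's inequalities,
$$\|g\|_\nu^2=\sum_\gamma\overline{c_\gamma}\,(-\mathbf i\partial)^\gamma\mathcal Eg(0)\le(Cm)^m\|g\|_\nu^{3/2}\|G_k^*g\|^{1/2}.$$
These $g$ form a space of dimension at least $m^n/n!$. The max-min principle gives $\sigma_j\ge\exp(-Cj^{1/n}\log(j+1))$.

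Now let $n=3$ and $f\in H^s_{\exp}(k)$. If $j$ is the first index with $\sigma_j\le t$, then
$$\|Q_{k,t}f\|\lesssim\exp(-3j^{1/2}\log j)\lesssim\sigma_j^2\le t^2.$$
So the first assertion applies. ∎

## 5. A general lower bound for spectral priors

We will use the elementary estimate
$$\sum_j\min\{\sigma_j^2,t^2\}\lesssim t^2\big(k+\log_+(1/t)\big)^n\qquad(k\ge1,\ t>0).\tag{5.1}$$
To prove it, replace the kernel $e^{-\mathbf i\xi\cdot y}$ of $G_k$ by its Taylor polynomial of degree $m-1$. The resulting operator has rank at most $m^n$, and the squared Hilbert–Schmidt error is at most $Ck(ek/m)^{2m}$. This bounds $\sum_{j>m^n}\sigma_j^2$. Taking $m=\lceil e^2k+\log_+(1/t)\rceil$ gives (5.1).

The next proof uses the comparison of shifted symmetric unimodal laws that underlies Anderson's inequality [And55].

**Proposition 5.1.** *Let $1\le\mathbf k(N)\le N^{o(1)}$. Let $b\in\mathbb R$ and $0<c<\alpha$ satisfy $b+c>1/2$. Suppose that*
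$$\|Q_{\mathbf k(N),N^{-b}}f_0\|\ge N^{-c}$$
*for infinitely many $N$. Then conclusions (a) and (b) of Theorem 3.1 hold along these $N$.*

*Proof.* Write $t=N^{-b}$, $R=N^{-c}$, $\delta=N^{-\alpha}$ and $Q=Q_{\mathbf k(N),t}$. The quantity $\sqrt NRt$ is a negative power of $N$. By (5.1) and Markov's inequality, the event
$$\Omega_N=\Big\{NR^2\sum_{\sigma_j\le t}\sigma_j^2W_j^2\le1\Big\}$$
has probability tending to one. Under $\mathbb P_{f_0}$, the likelihood is proportional to
$$\exp\sum_j\Big(\sqrt N\sigma_j(f_j-f_{0,j})W_j-\frac N2\sigma_j^2(f_j-f_{0,j})^2\Big)=\Lambda'(f)\Lambda''(f),$$
where $\Lambda'$ collects the indices with $\sigma_j>t$ and $\Lambda''$ the others. On $\Omega_N$,
$$|\log\Lambda''(f)|\le2+2NR^2t^2\le4\qquad\text{if }\|f-f_0\|\le2R.\tag{5.2}$$

For integers $0\le i\le R/(3\delta)$, let $A_i$ be the closed ball of radius $\delta$ around
$$f^{(i)}=f_0-3i\delta\,\frac{Qf_0}{\|Qf_0\|}.$$
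These balls are disjoint and lie within distance $2R$ of $f_0$. Also $(I-Q)f^{(i)}=(I-Q)f_0$, and $Qf^{(i)}=\theta_iQf_0$ with $0\le\theta_i\le1$.

First let $\Pi$ have independent symmetric unimodal coefficients $X_j$. For each $x$, the probability $\mathbb P(|X_j-y|\le x)$ is nonincreasing in $|y|$. So $|X_j-\theta_if_{0,j}|$ is stochastically no larger than $|X_j-f_{0,j}|$. By independence, the same order holds for the sums of squares over $\{j:\sigma_j\le t\}$. Conditioning on the remaining coefficients gives
$$\int_{A_i}\Lambda'\,d\Pi\ge\int_{A_0}\Lambda'\,d\Pi.$$
This inequality is linear in $\Pi$, so it holds for every spectral prior. By (5.2), on $\Omega_N$ we have $\Pi_N(A_i|Y)\ge e^{-8}\Pi_N(A_0|Y)$. Summing over $i$ gives
$$\Pi_N(A_0|Y)\le3e^8N^{c-\alpha},$$
which proves (a).

For (b), the sources $f_0$ and $f^{(1)}$ belong to $\mathcal B_N$ and are at distance $3\delta$. The total variation distance between their laws is at most
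$$\sqrt N\|G_{\mathbf k}(f^{(1)}-f_0)\|_\nu\le3\sqrt N\delta t\to0.$$
An estimate cannot be within $\delta$ of both sources. So its two error probabilities have sum at least $1-o(1)$. ∎

In particular, for $c>0$ and $b+c>1/2$,
$$\alpha(f_0)>c\quad\Longrightarrow\quad\|Q_{\mathbf k(N),N^{-b}}f_0\|<N^{-c}\ \text{ for all large }N.\tag{5.3}$$

## 6. Proofs of theorems in Section 3

*Proof of Theorem 3.1.* Take $b=1/4<c<\alpha$. Since $f_0\ne0$, Theorem 2.1(a) provides the infinitely many $N$ required by Proposition 5.1.

If $\mathbf k\equiv k$ and $\alpha(f_0)>c>1/4$, then (5.3) with $b=1/4$ and monotonicity in $t$ give $\|Q_{k,t}f_0\|=O(t^{4c})$. By Theorem 2.2, this happens for at most one $k$. ∎

Suppose that the prior coefficients are independent $\mathcal N(0,v_j)$, and put $x_j=N\sigma_j^2v_j$. Under the posterior they are independent Gaussians, with means $N\sigma_jv_jY_j/(1+x_j)$ and variances $v_j/(1+x_j)$. Consequently
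$$\mathcal R_N(f_0)\le\sum_j\frac{f_{0,j}^2+2v_j}{1+x_j}.\tag{6.1}$$
Estimate (5.1) bounds the number of $\sigma_j>t$. For the prior $\Pi^t$ we therefore get
$$\mathcal R_N(f_0)\lesssim\|Q_{\mathbf k,t}f_0\|^2+\frac{(\mathbf k+\log_+(1/t))^n}{Nt^2}.\tag{6.2}$$

*Proof of Corollary 3.2.* Let $J=\lceil(\log N)^{5/2}\rceil$, and let $Q'$ project onto the closed span of $\{\varphi_j:j>J\}$. The posterior formulas give
$$\mathbb E_{f_0}\int\|Q'f\|^2\,d\Pi_N(f|Y)\le\sum_{j>J}\big(x_j^2f_{0,j}^2+2v_j\big).$$
Since $x_j\lesssim N\mathbf kv_j$, this decays faster than every power of $N$. Contraction at rate $N^{-\alpha}$ thus forces $\|Q'f_0\|\le2N^{-\alpha}$ for large $N$.

Let $h$ lie in the span of the first $J$ Dirichlet eigenfunctions of $B_1$. By Weyl's law, $\|\nabla h\|\lesssim J^{1/3}\|h\|=o(\mathbf k)\|h\|$. So at least half of $\int|\hat h|^2d\xi$ comes from $B_{\mathbf k}$, and $\|G_{\mathbf k}h\|_\nu\gtrsim\mathbf k^{-1}\|h\|$. Hence $\sigma_J\gtrsim\mathbf k^{-1}$, and $\sigma_J>N^{-\alpha/2}$ for large $N$. It follows that
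$$\|Q_{\mathbf k(N),N^{-\alpha/2}}f_0\|\le\|Q'f_0\|\le2N^{-\alpha}.$$
Theorem 2.1(a) gives $f_0=0$. ∎

*Proof of Theorem 3.3.* In (a) we have $v_j=\sigma_j^2$. Also $f_0=G_{\mathbf k}^*g$ with $g$ independent of $N$, so $\sum_jf_{0,j}^2/\sigma_j^2\lesssim1$. Since
$$\frac{\sigma_j^2}{1+N\sigma_j^4}\le\min\{\sigma_j^2,N^{-1/2}\},$$
the claim follows from (6.1) and (5.1).

Part (b) follows from (6.2) and Theorem 2.1(b).

For (c), suppose that $\alpha(f_0)>c>1/2$, and choose $b<0$ with $b+c>1/2$. Since $\sigma_1\lesssim\mathbf k^{1/2}$, the projection in (5.3) is the identity for large $N$. Thus $f_0=0$. ∎

*Proof of Theorem 3.4.* Put $p_*=\min\{1,1/((1-a)\rho)\}$. We must show that $\alpha(f_0)=p_*/(2+2p_*)$. Both directions use the relation, going back to Bernstein, between the order of an entire function and its polynomial approximation.

**Upper bound.** Condition (2.2) holds, so $\alpha(f_0)\le1/4$. Let $p\in(0,1)$ satisfy $p/(2+2p)<\alpha(f_0)$. It suffices to prove that $p\le p_*$.

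Choose $b>1/(2+2p)$ with $c=pb<\alpha(f_0)$. By (5.3), condition (4.2) holds for $f_0$ with $k(L)=\mathbf k(\lfloor e^{L/b}\rfloor)=L^{a+o(1)}$.

Fix $0<\beta<1-a$ and take $L=\beta m\log m$. For large $m$ we have $k(L)^{m+1/2}/m!\le e^{-L}$. Let $P_m$ be the Taylor polynomial of $F_L$ of degree $m-1$. By (4.1), (4.3) and Lemma 4.2,
$$\|f_0-P_m\|\lesssim e^{-pL}=m^{-p\beta m}.$$
Lemma 4.1(i) gives $|P_{m+1}(z)-P_m(z)|\lesssim(C(1+|z|))^mm^{-p\beta m}$. Summing over $m$ shows that $f_0$ extends to an entire function of order at most $1/(p\beta)$. Letting $\beta\uparrow1-a$ gives $p\le p_*$.

**Lower bound.** Let $0<p<p_*$ and $\beta=1-a$. Then $|f_0(z)|\lesssim\exp(|z|^{1/(p\beta)})$. By Cauchy's inequalities,
$$|\partial^\gamma f_0(0)|\le C^{|\gamma|+1}|\gamma|^{(1-p\beta)|\gamma|},$$
and the Taylor polynomial of degree $m-1$ approximates $f_0$ on $B_1$ within $C^mm^{-p\beta m}$.

Let $m$ be the least integer with $(1+p)\beta m\log m\ge\frac12\log N$. Then
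$$t:=m^{-\beta m}=N^{-1/(2+2p)+o(1)},\qquad k:=\mathbf k(N)=m^{a+o(1)}.$$
On polynomials of degree less than $m$, consider the linear functional
$$(\xi/k)^\gamma\longmapsto(\mathbf ik)^{-|\gamma|}\partial^\gamma f_0(0).$$
Since $1-p\beta-a=(1-p)\beta>0$, these values have modulus at most $t^{p-1}N^{o(1)}$. By Lemma 4.1(i) and $\|P(\cdot/k)\|_{L^2(B_k,\nu)}\ge\|P\|$, the norm of the functional with respect to $L^2(B_k,\nu)$ obeys the same bound.

The Riesz representation theorem gives $g$ supported in $\overline B_k$, with $\|g\|_\nu\le t^{p-1}N^{o(1)}$, such that $\mathcal Eg$ and $f_0$ have the same Taylor polynomial of degree $m-1$. By (4.1), $\|f_0-G_k^*g\|\le t^pN^{o(1)}$. Therefore
$$\|Q_{k,t}f_0\|\le t\|g\|_\nu+\|f_0-G_k^*g\|\le t^pN^{o(1)}.$$
Now (6.2) gives $\mathcal R_N(f_0)\le N^{-p/(1+p)+o(1)}$, and so $\alpha(f_0)\ge p/(2+2p)$. Letting $p\uparrow p_*$ completes the proof. ∎

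## References

[ASZ14] S. Agapiou, A. M. Stuart, and Y.-X. Zhang. Bayesian posterior contraction rates for linear severely ill-posed inverse problems. *J. Inverse Ill-Posed Probl.*, 22(3):297–321, 2014.

[And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[BLT10] G. Bao, J. Lin, and F. Triki. A multi-frequency inverse source problem. *J. Differential Equations*, 249(12):3443–3465, 2010.

[BK17] A. Bonami and A. Karoui. Approximations in Sobolev spaces by prolate spheroidal wave functions. *Appl. Comput. Harmon. Anal.*, 42(3):361–377, 2017. arXiv:1509.02651.

[Cas08] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2:1281–1299, 2008. arXiv:0807.2734.

[CIL16] J. Cheng, V. Isakov, and S. Lu. Increasing stability in the inverse source problem with many frequencies. *J. Differential Equations*, 260(5):4786–4804, 2016.

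[HW17] T. Hohage and F. Weidling. Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. *SIAM J. Numer. Anal.*, 55(2):598–620, 2017.

[Hör90] L. Hörmander. *The analysis of linear partial differential operators I*. Springer, second edition, 1990.

[IN21] M. Isaev and R. G. Novikov. Stability estimates for reconstruction from the Fourier transform on the ball. *J. Inverse Ill-Posed Probl.*, 29(3):421–433, 2021. arXiv:2007.12013.

[KvdVvZ11] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.*, 39(5):2626–2657, 2011.

[KSZ24] P.-Z. Kow, M. Salo, and S. Zou. Increasing resolution and instability for linear inverse scattering problems. arXiv:2404.18482, 2024.

[KW25] P.-Z. Kow and J.-N. Wang. Frequency dependent contraction rates for the Bayesian method to the inverse source problem. Preprint, version of April 1, 2025.

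[Neu97] A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.*, 34(2):517–527, 1997.

[QXZZ26] D. Qiu, X. Xu, R. Zhao, and Y. Zhao. Stability for a multi-frequency inverse source problem in diffusion-based tomography. arXiv:2611.22501, 2026.

[Ray13] K. Ray. Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.*, 7:2516–2549, 2013.
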